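# Adaptive minimax testing in regression with infinite-variance errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed at $n$ equispaced points. The errors are independent and centred, but need not be identically distributed or have a variance. We test a class of smooth functions with entropy $O(\delta^{-r})$ against $L_2$-separated Hölder alternatives, whose smoothness $\beta$ is unknown within a compact subinterval of $(1/4,\infty)$. Under a known moment or tail bound, we determine the adaptive minimax rate up to constants, in the worst case over the null class. If $\mathbb E|\xi_i|^p\le1$ with $1<p<2$, and $q=p/(p-1)$, the rate is $n^{-2\beta/(2q\beta+1)}+n^{-1/(q+r)}$. Thus the $\sqrt{\log\log n}$ loss due to adaptation, unavoidable with Gaussian errors, disappears. It returns if the moment bound is replaced by a tail bound of the same order. For general moment functions we find the exact order of the loss. The entropy affects the worst-case rate exactly when $r>1/(2\beta)$, whatever the tails. For identically distributed errors the rate is different: it is the Gaussian rate plus $n^{-1/q}$.

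*Mathematics Subject Classification:* 62G10, 62G08; Secondary 62C20, 62G35

*Key words:* Adaptive testing – Composite null hypothesis – Heavy tails – Metric entropy – Minimax rate of testing

## 1. Introduction

The accuracy of a goodness-of-fit test in regression depends on the size of the model under test, the smoothness of the departures from it, and the law of the errors. For a simple null hypothesis and Gaussian noise, departures of smoothness $\beta$ can be detected at $L_2$-distance $n^{-2\beta/(4\beta+1)}$ (Ingster 1993). If $\beta$ is unknown, $n$ must be replaced by $n/\sqrt{\log\log n}$ (Spokoiny 1996). Horowitz and Spokoiny (2001) and Baraud, Huet and Laurent (2003) reach this rate for parametric and linear null hypotheses.

Gayraud and Pouet (2005) consider nonparametric null classes and i.i.d. errors with at least four moments. Their sufficient conditions link the three ingredients: heavier tails require a smaller entropy. Two questions follow. How much of this link belongs to the problem rather than to the proof? And what is the rate when the conditions fail?

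Some parts of the answer are known. Bull and Nickl (2013) test a Sobolev ball, in a density model, at the larger of the simple-null rate and the rate of estimation of the ball. Carpentier (2015) shows that the second term is unnecessary for certain balls in Gaussian noise. Rohde (2008) and Cai and Zhou (2009) allow very heavy tails, but assume symmetric errors, so that ranks or medians identify the regression function. In estimation, the rate of least squares depends jointly on entropy and tails (Han and Wellner 2019), whereas robust procedures attain entropy-determined rates with two moments (Li and Neykov 2026). Without symmetry or a variance, optimal rates are known for estimating a mean (Bubeck, Cesa-Bianchi and Lugosi 2013; Devroye et al. 2016) and a linear regression (Tajdini et al. 2026). We know of no corresponding result for nonparametric testing.

This paper answers both questions, up to constants and in the worst case over null classes of given entropy. We assume that $\beta>1/4$ and that a moment or tail bound on the errors is known. There are three conclusions.

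First, the iterated logarithm is not an intrinsic cost of unknown smoothness. For independent errors with a bounded moment of order $p\in(1,2)$, one test attains the minimax rate for all $\beta$ in the range with no loss. This differs from free adaptation in the supremum norm (Dümbgen and Spokoiny 2001), where the non-adaptive rate already contains a logarithm. We compute the loss for general moment functions and characterize those for which it vanishes.

Second, the critical entropy exponent is $1/(2\beta)$ for all the tails considered. The tails change the rates on both sides of this threshold, but they do not move it.

Third, for i.i.d. errors with a moment of order $p$, the rate of Gayraud and Pouet holds for all null classes with entropy exponent $r$ if and only if $r\le1/(2\beta^\star)$ and $p\ge(4\beta^\star+1)/(2\beta^\star+1)$. Here $\beta^\star$ is the largest smoothness considered. The required order $p$ is always smaller than two.

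Section 2 describes the framework and Section 3 the test. The results are stated in Section 4 and discussed in Section 5. They are proved in Section 6, with the proofs of the lemmas in the Appendix.

## 2. Model and adaptive minimax framework

We observe
$$Y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\Sigma(\beta,M)$ be the set of functions on $[0,1]$ such that
$$\max_{0\le l\le k}\|f^{(l)}\|_\infty\le M,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le M|x-y|^{\beta-k}.$$
These sets decrease as $\beta$ grows. Fix $\mathcal T=[\beta_\star,\beta^\star]$ with $1/4<\beta_\star<\beta^\star$, and a nonempty class $\mathcal F_0\subset\Sigma(\beta^\star,M)$. We test $H_0:f\in\mathcal F_0$ against
$$H_1:\ f\in\Lambda(\beta,\rho(\beta))=\Big\{f\in\Sigma(\beta,M):\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2\ge\rho(\beta)\Big\}\quad\text{for some }\beta\in\mathcal T.$$

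A *moment function* is a function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$ and $\Psi(1)=1$, such that $\Psi(t)/t^2$ is nonincreasing and $\Psi(t)/t^{p_0}$ is nondecreasing for some $p_0>1$. The main examples are $t^p$ with $1<p\le2$. The errors are always independent and centred. We consider the *moment model* and the *weak moment model*:
$$\mathcal M:\quad \mathbb E\,\Psi(|\xi_i|)\le1\ \text{ for all }i,$$
$$\mathcal W:\quad \mathbb E\min(\xi_i^2/t^2,1)\le1/\Psi(t)\ \text{ for all }i\text{ and all }t>0.$$
The law of $\xi_i$ may vary with $i$, as it does when only the conditional mean of the response is modelled. We have $\mathcal M\subset\mathcal W$, because
$$\Psi(t)\min(y^2/t^2,1)\le\Psi(y),\qquad y\ge0. \tag{2}$$
For $\Psi(t)=t^2$ the two models coincide. For $\Psi(t)=t^p$ with $p<2$, model $\mathcal W$ is a tail condition: it implies $\mathbb P(|\xi_i|\ge t)\le t^{-p}$, and it is implied by $\mathbb P(|\xi_i|\ge t)\le(1-p/2)t^{-p}$.

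For $\mathcal T'\subset\mathcal T$, put
$$R_n(\rho,\mathcal T')=\inf_\Delta\Big\{\sup_{f\in\mathcal F_0}\mathbb P_f(\Delta=1)+\sup_{\beta\in\mathcal T'}\ \sup_{f\in\Lambda(\beta,\rho(\beta))}\mathbb P_f(\Delta=0)\Big\}.$$
The infimum is over all tests. Each of the two error probabilities is also maximized over the error laws of the model.

**Definition 1.** *A sequence of functions $\rho_n$ on $\mathcal T$ is*

- *an upper rate if, for every $\alpha>0$, there is $A$ with $\limsup_nR_n(A\rho_n,\mathcal T)\le\alpha$;*
- *a lower rate if, for every $\alpha<1$ and every interval $\mathcal T'\subset\mathcal T$ of positive length, there is $a>0$ with $\liminf_nR_n(a\rho_n,\mathcal T')\ge\alpha$;*
- *an adaptive minimax rate if it is both.*

*The minimax rate for known $\beta$ is defined by replacing $\mathcal T$ and $\mathcal T'$ by $\{\beta\}$.*

The lower bound is required on every subinterval, so the rate cannot be improved uniformly on any of them.

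## 3. Test procedure

For integers $j\ge0$, set
$$\Psi_j=\Psi(2^j),\qquad b_j=2^j/\Psi_j,\qquad V_j=4^j/\Psi_j=b_j^2\Psi_j .$$
Up to constants, $b_j$ and $V_j$ bound the bias and the variance of the clipped observation $Y_i^{(j)}=\max(-2^j,\min(2^j,Y_i))$. We have
$$2\Psi_j\le\Psi_{j+1}\le4\Psi_j,\qquad b_j/2\le b_{j+1}\le2^{1-p_0}b_j,\qquad 1\le V_j\le V_{j+1}. \tag{3}$$
The cost of adaptation is governed by $\ell_j=\log(eK_j)$, where
$$K_j=\#\{0\le l\le j:V_l\ge V_j/2\}\ \text{ in model }\mathcal M,\qquad K_j=j+1\ \text{ in model }\mathcal W. \tag{4}$$
Define
$$m_j=\frac{n^2}{\Psi_j^2\,\ell_j},\qquad v_n(\beta)=\min_{j\ge0}\big(b_j+m_j^{-\beta}\big). \tag{5}$$
Let $j(\beta)$ be the smallest minimizer, and put $\mathcal J=\{j(\beta):\beta\in\mathcal T\}$. Write $v_n^0(\beta)$ for the minimum obtained when every $\ell_j$ is replaced by $1$.

Let $r$ be the entropy exponent of $\mathcal F_0$, as in (A1) below. Let $j_e$ be the largest $j$ with $\Psi_jb_j^{-r}\le n$, and let $j_z$ be the largest $j$ with $\Psi_j\le n$. Put
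$$e_n=b_{j_e},\qquad z_n=b_{j_z},\qquad \delta_n=e_n+n^{-(\beta^\star\wedge1)}. \tag{6}$$

**Fitting the null hypothesis.** Let $E$ be the set of even indices, and write $|g|_E^2=n^{-1}\sum_{i\in E}g(x_i)^2$. Let $\mathcal N\subset\mathcal F_0$ be a smallest $e_n$-net in $L_2$. Put $\chi(y)=\max(-1,\min(1,y))$ and $\lambda_n=1/(64(1+M^2)V_{j_e})$. For $g,h\in\mathcal N$, set
$$S(g,h)=\sum_{i\in E}\chi\Big(\lambda_n\,(h-g)(x_i)\Big(Y_i^{(j_e)}-\frac{(g+h)(x_i)}2\Big)\Big).$$
Let $\hat f_0$ minimize over $\mathcal N$ the criterion
$$D(g)=\max\{|h-g|_E:\ h\in\mathcal N,\ S(g,h)\ge0\}.$$
This is estimation by pairwise tests (Birgé 2006), with an influence function in the manner of Catoni (2012).

**Testing the residuals.** For $j\in\mathcal J$, cut the odd indices into consecutive blocks $I_1,\dots,I_{\bar m_j}$ of size $N_j=\lfloor n/(2m_j)\rfloor$, discarding an incomplete last block. Put
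$$U_j=\frac1{\bar m_jN_j^2}\sum_{k=1}^{\bar m_j}\ \sum_{\substack{i,i'\in I_k\\ i\ne i'}}\big(Y_i^{(j)}-\hat f_0(x_i)\big)\big(Y_{i'}^{(j)}-\hat f_0(x_{i'})\big).$$
For a constant $\tau>0$, the test is
$$\Delta_n=\mathbb 1\big\{U_j>\tau(b_j+\delta_n)^2\text{ for some }j\in\mathcal J\big\}. \tag{7}$$

The statistic $U_j$ is a clipped version of the block statistic of Gayraud and Pouet (2005). The new feature is that each resolution has its own clipping level.

The heuristic is as follows. A signal of size $b_j$ can be carried entirely by outliers of size $2^j$, and there are about $n/\Psi_j$ of them. If the signal changes sign from block to block, it shows only when two outliers fall in the same block. With $m_j$ blocks, about $\ell_j$ such pairs occur.

## 4. Assumptions and results

Throughout, $\Psi$ is a known moment function. We use two assumptions on the null class.

**(A1)** For some $H>0$ and $0<r\le1/\beta^\star$, and for every $\delta>0$, the class $\mathcal F_0$ contains a $\delta$-net in $L_2$ with at most $\exp(H\delta^{-r})$ elements.

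**(A2)** The class $\mathcal F_0$ contains a function in $\Sigma(\beta^\star,M')$ for some $M'<M$.

*Remark 1.* The $\delta$-entropy of $\Sigma(s,M)$ in the supremum norm is at most $C(M/\delta)^{1/s}$ (Kolmogorov and Tikhomirov 1961). Hence (A1) always holds with $r=1/\beta^\star$.

**Theorem 1.** (Upper bound) *Under (A1), $v_n+e_n$ is an upper rate in each of the models $\mathcal M$ and $\mathcal W$. It is attained by the test (7) with $\tau$ large enough, uniformly over the null classes satisfying (A1) with given $H$ and $r$.*

**Theorem 2.** (Lower bound) *The following hold in each of the models $\mathcal M$ and $\mathcal W$.*

*(i) For every null class satisfying (A2), $v_n$ is a lower rate.*

*(ii) For all $H>0$ and $0<r\le1/\beta^\star$, there is a convex null class $\mathcal F_0^\star$ for which $v_n+e_n$ is a lower rate. This class depends on neither $n$ nor $\Psi$, and it satisfies (A1) even in the supremum norm.*

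*(iii) If $\mathcal F_0=\Sigma(s,M)$ with $s>\beta^\star$, and $r=1/s$, then $n^{-\varepsilon}e_n$ is a lower rate for every $\varepsilon>0$.*

Identically distributed errors behave differently. Put
$$t_n=\sqrt{\log\log n},\qquad \bar v_n(\beta)=(t_n/n)^{2\beta/(4\beta+1)}.$$

**Theorem 3.** (I.i.d. errors) *Restrict $\mathcal M$ or $\mathcal W$ to identically distributed errors, whose common law is unknown. Under (A1),*
$$\bar v_n(\beta)+n^{-1/(2+r)}+z_n \tag{8}$$
*is an upper rate. It is a lower rate for $\mathcal F_0^\star$. For this class, the sum of the first two terms is already a lower rate when the errors are $N(0,1/4)$.*

The last result says exactly when adaptation is free.

**Proposition 1.** *Consider model $\mathcal M$ or $\mathcal W$. Assume (A2), and (A1) with $r\le1/(2\beta^\star)$. The minimax rate for known $\beta$ is $v_n^0(\beta)$. It is an adaptive minimax rate if and only if $\sup_jK_j<\infty$. This never happens in $\mathcal W$. It happens in $\mathcal M$ if and only if, for some $\lambda>1$,*
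$$\Psi(\lambda t)\le\tfrac12\lambda^2\Psi(t)\qquad\text{for all }t\ge1. \tag{9}$$

For $\Psi(t)=t^p$ and $q=p/(p-1)$, we have $\Psi_j=b_j^{-q}$. In $\mathcal M$ with $p<2$, we also have $K_j\le1+1/(2-p)$. The worst-case adaptive minimax rates are therefore as follows.

| Errors | Rate |
|---|---|
| independent, moment bound, $1<p<2$ | $n^{-2\beta/(2q\beta+1)}+n^{-1/(q+r)}$ |
| independent, tail bound, $1<p<2$ | $(t_n/n)^{2\beta/(2q\beta+1)}+n^{-1/(q+r)}$ |
| independent, bounded variance | $(t_n/n)^{2\beta/(4\beta+1)}+n^{-1/(2+r)}$ |
| i.i.d., in $\mathcal M$ or $\mathcal W$, $1<p\le2$ | $(t_n/n)^{2\beta/(4\beta+1)}+n^{-1/(2+r)}+n^{-1/q}$ |

## 5. Comments

**Why the loss disappears**

An adaptive test examines about $\log n$ resolutions. Gaussian noise is least favourable at all of them simultaneously, and this produces $t_n$. When $p<2$, different resolutions are disturbed by outliers of different sizes. A moment bound must be shared among these sizes, so one error law can be nearly least favourable at only a bounded number of resolutions. A tail bound requires no such sharing. The same contrast separates the Marcinkiewicz–Zygmund strong law from the law of the iterated logarithm.

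In general, $K_j$ counts the resolutions that one law can disturb together, and $\sqrt{\ell_j}$ replaces $t_n$. Intermediate losses occur. For example, if
$$\Psi(t)=t^2\exp\{-\log t/\log(e^2+\log t)\},\qquad t\ge1,$$
then $K_j\asymp\log j$ in $\mathcal M$, and the loss is $\sqrt{\log\log\log n}$.

**Link between smoothness, entropy and tails**

By (11) below, $e_n=O(v_n(\beta))$ when $r\le1/(2\beta)$, and $v_n(\beta)=O(e_n)$ otherwise. This threshold does not involve $\Psi$. Comparing the three terms of (8) near $\beta^\star$ gives the necessary and sufficient condition stated in the Introduction.

Theorem 3 also shows that Theorem 1 of Gayraud and Pouet (2005) cannot hold over the whole range of their entropy assumption. That assumption admits $r=1/3$ for Gaussian errors when $\beta^\star=2$ and $\beta_\star$ is close to $2$. The lower rate $n^{-3/7}$ is then of larger order than $\bar v_n(2)$. In the proof of their Lemma 2, the Bernstein exponent is governed by the smaller of two terms. The term of order $n^{1/(4\beta+1)}$, up to a power of $t_n$, is left out of the final comparison with the entropy.

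**Scope of the results**

The term $v_n$ is needed in $\mathcal M$ and $\mathcal W$ for every null class satisfying (A2). The term $e_n$ is a worst case, and particular classes may be easier. Theorem 2(iii) shows that, for Hölder balls, it cannot be improved by a power of $n$. We do not treat adaptation to an unknown $\Psi$ or exact constants. Computing $\hat f_0$ requires a search over a net, and no computational efficiency is claimed.

## 6. Proofs

The positive constants $c,C$ do not depend on $n$, $j$, $\beta$, $f$ or the error laws. Throughout, $n$ is large.

By (3) and the definition of $j_e$,
$$e_n^{-r}\le n/\Psi_{j_e}\le2^{2+r}e_n^{-r},\qquad 2^{j_e+1}\ge n^{1/(2+r)}. \tag{10}$$
It follows that
$$e_n\le Cv_n^0(\beta)\le Cv_n(\beta)\ \text{ if }2\beta r\le1,\qquad v_n(\beta)\le2e_n\ \text{ eventually, if }2\beta r>1. \tag{11}$$
For the first claim, note that $b_j\ge e_n$ when $j\le j_e$, while $(\Psi_j/n)^{2\beta}\ge ce_n^{2\beta r}\ge ce_n$ when $j>j_e$. For the second, take $j=j_e$ in (5) and use $m_{j_e}^{-\beta}\le\ell_{j_e}^\beta e_n^{2\beta r}=o(e_n)$.

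### 6.1. Proof of Theorem 1

Put $w_{ij}=\Psi_j\,\mathbb E\min(4^{-j}\xi_i^2,1)$, which is at most $1$ in both models. If $2^j\ge2M$, then
$$|Y_i^{(j)}-Y_i|\le(|\xi_i|-2^{j-1})_+,\qquad |Y_i^{(j)}-f(x_i)|\le\min(|\xi_i|,2^{j+1}).$$
Moreover, $\mathbb P(|\xi_i|>t)\le1/\Psi(t)$ and $\int_T^\infty dt/\Psi(t)\le T/((p_0-1)\Psi(T))$. Hence
$$|\mathbb EY_i^{(j)}-f(x_i)|\le Cb_j,\qquad \mathbb E\big(Y_i^{(j)}-f(x_i)\big)^2\le4V_jw_{ij}. \tag{12}$$
For $g\in\Sigma(\beta,2M)$, approximation by step functions gives
$$\Big(\frac1n\sum_{i=1}^ng(x_i)^2\Big)^{1/2}\le\|g\|_2+Cn^{-(\beta\wedge1)},\qquad \|g\|_2\le2|g|_E+Cn^{-(\beta\wedge1)}. \tag{13}$$

We need four lemmas. The third is the one that removes the iterated logarithm.

**Lemma 1.** *Uniformly in $\beta\in\mathcal T$, the index $j=j(\beta)$ satisfies $c\log n\le j\le\log_2n$ and $n^c\le m_j\le Cn^{2/(4\beta+1)}$.*

In particular, $\#\mathcal J\le\log_2n$. Also, $N_j\to\infty$ and $\bar m_j/m_j\to1$ uniformly over $\mathcal J$, and $\bar m_jN_j\ge n/3$.

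**Lemma 2.** *For some $C$, we have $\mathbb P_f(\|\hat f_0-f\|_2>C\delta_n)\to0$ uniformly under $H_0$.*

**Lemma 3.** *Let $\zeta_{ij}=Y_i^{(j)}-\mathbb EY_i^{(j)}$ and*
$$Q_j=\frac1{\bar m_jN_j^2}\sum_k\ \sum_{i,i'\in I_k,\ i\ne i'}\zeta_{ij}\zeta_{i'j}.$$
*For every $\alpha>0$ there is $A_1$ such that, uniformly over $\|f\|_\infty\le M$ and the error laws,*
$$\mathbb P_f\big(|Q_j|>A_1b_j^2\text{ for some }j\in\mathcal J\big)\le\alpha/2+o(1).$$

**Lemma 4.** *Let $\beta\in\mathcal T$, $g\in\Sigma(\beta,2M)$ and $j\in\mathcal J$. If $\bar g_k$ is the mean of $g(x_i)$ over $I_k$, then*
$$\|g\|_2\le C\Big(\frac1{\bar m_j}\sum_k\bar g_k^2\Big)^{1/2}+Cm_j^{-\beta}.$$

Let $f\in\Sigma(\beta,M)$ and condition on the even observations. Put $g=f-\hat f_0$. For given $j$, put $\mu_i=\mathbb EY_i^{(j)}-\hat f_0(x_i)$. Let $\bar\mu_k$ be the block means of the $\mu_i$, and let $\|\mu\|^2$ be the mean of $\mu_i^2$ over all the blocks. By (12) and (13),
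$$|\bar\mu_k-\bar g_k|\le Cb_j,\qquad \|\mu\|\le C\big(\|g\|_2+n^{-(\beta\wedge1)}+b_j\big). \tag{14}$$
Expanding the products gives
$$U_j=\frac1{\bar m_j}\sum_k\bar\mu_k^2-\frac{\|\mu\|^2}{N_j}+Z_j+Q_j,\qquad Z_j=\frac2{\bar m_jN_j^2}\sum_k\sum_{i\in I_k}\zeta_{ij}\sum_{i'\in I_k\setminus\{i\}}\mu_{i'}.$$
The variable $Z_j$ is centred. By (12) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}Z_j\le CV_j\|\mu\|^2/n\le Cb_j^2\|\mu\|^2m_j^{-1/2}.$$
Apply Chebyshev's inequality, Lemma 1 and Lemma 3. With probability at least $1-\alpha/2-o(1)$, for all $j\in\mathcal J$,
$$\Big|U_j-\frac1{\bar m_j}\sum_k\bar\mu_k^2\Big|\le\frac{\|\mu\|^2}{N_j}+b_j\|\mu\|+A_1b_j^2. \tag{15}$$

*Error of the first type.* Take $\beta=\beta^\star$. By Lemma 2 and (14), with probability tending to one, $\|\mu\|\le C(b_j+\delta_n)$ for all $j\in\mathcal J$. Then (15) gives $U_j\le(C+A_1)(b_j+\delta_n)^2$. For $\tau\ge C+A_1$, the error is at most $\alpha/2+o(1)$.

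*Error of the second type.* Put $\rho=v_n(\beta)+e_n$ and $j=j(\beta)$, and let $f\in\Lambda(\beta,A\rho)$. Since $\hat f_0\in\mathcal F_0$, we have $\|g\|_2\ge A\rho$. By Lemma 1,
$$n^{-(\beta\wedge1)}\le n^{-2\beta/(4\beta+1)}\le Cm_j^{-\beta}\le C\rho .$$
In particular, $b_j+\delta_n\le C\rho$. For $A$ large, Lemma 4 and (14) give
$$\frac1{\bar m_j}\sum_k\bar\mu_k^2\ge c\|g\|_2^2,\qquad\|\mu\|\le C\|g\|_2.$$
On the event (15), therefore,
$$U_j\ge\big(c-C/N_j-C/A-A_1/A^2\big)\|g\|_2^2.$$
The threshold in (7) is at most $C\tau A^{-2}\|g\|_2^2$. For $A$ large the test rejects on this event, so the error is at most $\alpha/2+o(1)$. ∎

### 6.2. Proof of Theorem 2

**Perturbations.** Take a compactly supported orthonormal wavelet of class $C^R$, with $R$ an integer larger than all the smoothness indices involved (Daubechies 1992). Translate it by an integer, contract it by a power of two and normalize it. This gives a function $\phi$ supported in $[0,1]$, with $\|\phi\|_\infty=1$ and $\int\phi=0$. For $\omega\in\mathbb R^d$, put
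$$\phi_\omega(x)=\sum_{k=1}^d\omega_k\phi(dx-k+1).$$
If $\max_k|\omega_k|\le1$ and $\beta\le R$, then $d^{-\beta}\phi_\omega\in\Sigma(\beta,C_\phi)$. Functions built on different powers of two $d$ are orthogonal. The intervals $((k-1)/d,k/d]$ are called cells. If $d\le n$, each cell contains at most $2n/d$ design points.

**Error laws.** Put $\kappa=1/21$. For a set $G$ of nonnegative integers, let $P_0$ be the symmetric law with mass $\kappa/\Psi_l$ on $\{-2^l,2^l\}$ for each $l\in G$, and the remaining mass at $0$. For $l\in G$ and $|u|\le\kappa b_l$, define
$$dP_{l,u}=(1+us_l)\,dP_0,\qquad s_l(y)=\frac{\operatorname{sign}(y)\,\mathbb 1\{|y|=2^l\}}{\kappa b_l}.$$
Then $P_{l,u}$ is a probability law with mean $u$, and
$$\int s_l\,dP_0=0,\qquad\int s_l^2\,dP_0=\frac1{\kappa V_l}. \tag{16}$$

**Lemma 5.** *Let $W\sim P_{l,u}$ and $\xi=W-u$. If $G$ is a singleton, $\xi$ satisfies the condition of $\mathcal M$. If $G$ has at most one element in each set $\{l:2^k\le V_l<2^{k+1}\}$, $\xi$ satisfies the condition of $\mathcal W$.*

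**Proof of (i).** Let $f_0$ be the function given by (A2).

*Step 1: a mixture over resolutions.* Let $J=\{j^*-L+1,\dots,j^*\}$ with $1\le L\le K_{j^*}$. Put
$$\ell=3\log(eL),\qquad \tilde m_j=n^2/(\Psi_j^2\ell).$$
Suppose that $1\le\tilde m_j\le n/2$ on $J$, and let $d_j$ be the power of two in $[\tilde m_j,2\tilde m_j)$.

In $\mathcal M$, take $G=\{\min J\}$. In $\mathcal W$, let $G$ consist of the least elements of the nonempty sets $\{l:2^k\le V_l<2^{k+1}\}$. In both cases, each $j\in J$ has an index $l(j)\in G$ with $l(j)\le j$ and $V_{l(j)}\ge V_j/2$. In $\mathcal M$, this is where $L\le K_{j^*}$ is used.

Let $0<a\le\kappa$. Draw $j$ uniformly from $J$, then $\omega$ uniformly from $\{-1,1\}^{d_j}$, and put $g=ab_j\phi_\omega$. Under the alternative $f_0+g$, give $Y_i-f_0(x_i)$ the law $P_{l(j),g(x_i)}$. Under $f_0$, give it the law $P_0$. These choices are admissible by Lemma 5.

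Let $(j',\omega',g')$ be an independent copy of $(j,\omega,g)$. The $\chi^2$-divergence of the mixture from the null law satisfies
$$1+\chi^2=\mathbb E\prod_i\big(1+\gamma_{jj'}g(x_i)g'(x_i)\big)\le\mathbb E\exp\Big(\gamma_{jj'}\sum_ig(x_i)g'(x_i)\Big), \tag{17}$$
where $\gamma_{jj'}=\int s_{l(j)}s_{l(j')}\,dP_0$. By (16), $|\gamma_{jj'}|\le2/(\kappa\sqrt{V_jV_{j'}})$.

Fix $j\le j'$ and $\omega'$. The exponent in (17) has the form $\sum_{k\le d_j}c_k\omega_k$, with
$$|c_k|\le\frac{4a^2n}{\kappa d_j\sqrt{\Psi_j\Psi_{j'}}}.$$
The mean of its exponential is at most $\exp(\frac12\sum c_k^2)$. With $\theta=24a^4/\kappa^2$,
$$\frac12\sum_kc_k^2\le\frac{8a^4\ell}{\kappa^2}\,\frac{\Psi_j}{\Psi_{j'}}\le\theta\,2^{-|j-j'|}\log(eL).$$
We have $\theta\le1$, and $(eL)^x-1\le eLx$ for $0\le x\le1$. Therefore
$$\chi^2\le\frac1{L^2}\sum_{j,j'\in J}eL\theta\,2^{-|j-j'|}\le3e\theta. \tag{18}$$
The total variation distance is thus at most $Ca^2$.

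*Step 2: the mixture lies in the alternative.* Let $\beta$ be interior to $\mathcal T'$. Suppose that $j^*=j^*(n)$ satisfies
$$\frac{\log(1/b_{j^*})}{\log(n^2/\Psi_{j^*}^2)}\longrightarrow\beta. \tag{19}$$
By (3), the numerator, the denominator and $j^*$ are then all of order $\log n$. Hence (19) is preserved when $j^*$ is changed by $O(\sqrt{\log n})$.

Take $L=\lceil\sqrt{K_{j^*}}\rceil$. For $j\in J$, define $\beta_j$ by $\tilde m_j^{-\beta_j}=b_j$. Then $\beta_j\to\beta$ uniformly on $J$, so eventually $\beta_j\in\mathcal T'$. From $b_j^2\ge1/\Psi_j\ge\sqrt{\tilde m_j}/n$ we obtain $\tilde m_j\le n^{2/(4\beta_j+1)}=o(n)$, so Step 1 applies. Since $b_jd_j^{\beta_j}\le C$, we have $f_0+g\in\Sigma(\beta_j,M)$ for small $a$.

Put $h=ab_j\|\phi\|_2/8$. If two of the functions $f_0+ab_j\phi_\omega$ lie in one $L_2$-ball of radius $2h$, their sign vectors differ in at most $d_j/16$ places. By Hoeffding's inequality, such a ball has probability at most $e^{-d_j/4}$ given $j$. By Remark 1, the probability that $f_0+g$ is within $h$ of $\mathcal F_0$ is at most
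$$\exp\big(Ch^{-1/\beta^\star}-d_j/4\big). \tag{20}$$
This tends to zero, because $d_j\ge b_j^{-1/\beta_j}$ and $\beta<\beta^\star$. We have proved that
$$R_n(\rho,\mathcal T')\ge1-Ca^2-o(1)\quad\text{whenever }\rho(\beta_j)\le ab_j\|\phi\|_2/8\text{ for all }j\in J. \tag{21}$$

*Step 3: choice of $j^*$.* Let $j_0$ be the largest $j$ with $(\Psi_j/n)^{2\beta}\le b_j$. By (3), the two sides are of the same order at $j_0$, so $j_0$ satisfies (19).

Start from $j=j_0$. If some $l\in\{j-\lceil\sqrt{K_j}\rceil+1,\dots,j\}$ has $K_l>4K_j$, move to $l$ and repeat. Each move has length less than $\sqrt{K_j}$ and more than doubles $\sqrt{K_j}$. Since $K_j\le j_0+1$ throughout, the process stops at an index $j^*$ with $j_0-j^*\le2\sqrt{j_0+1}$. This index satisfies (19).

On the corresponding set $J$ we have $K_j\le4L^2$, hence $\ell_j\le\ell$ and $m_j\ge\tilde m_j$. Consequently $v_n(\beta_j)\le2b_j$, and (21) proves (i).

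**Proof of (ii).** We use codes of large dual distance, as in property testing (Ben-Sasson, Harsha and Raskhodnikova 2005).

For each power of two $d$, let $\mathcal D_d$ be a maximal subspace of $\mathbb F_2^d$ whose nonzero vectors have weight larger than $d/10$. By maximality, the Hamming balls of radius $d/10$ around its points cover $\mathbb F_2^d$. Each ball has at most $2^{0.47d}$ points, so $\#\mathcal D_d\ge2^{0.53d}$. Identify vectors with subsets of $\{1,\dots,d\}$, and put
$$\mathcal C_d=\Big\{\omega\in\{-1,1\}^d:\prod_{k\in B}\omega_k=1\text{ for all }B\in\mathcal D_d\Big\}.$$
Then $\#\mathcal C_d\le2^{0.47d}$. With probability at least $1-2^{-0.06d}$, a uniform sign vector is at Hamming distance more than $d/10$ from $\mathcal C_d$. Call such a vector *far*.

Let $\mathcal F_0^\star$ be the convex hull of $0$ and all the functions $c_0d^{-1/r}\phi_\omega$, where $d$ is a power of two and $\omega\in\mathcal C_d$. It lies in $\Sigma(1/r,c_0C_\phi)$. For $c_0$ small, it therefore satisfies (A2), and (A1) in the supremum norm.

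Write $\epsilon=c_0d^{-1/r}$. If $\omega$ is far, orthogonality between resolutions gives $\langle f_0,\phi_\omega\rangle\le0.8\,\epsilon\|\phi\|_2^2$ for every $f_0\in\mathcal F_0^\star$. Hence $\epsilon\phi_\omega$ is at distance at least $0.2\,\epsilon\|\phi\|_2$ from $\mathcal F_0^\star$. It also belongs to $\Sigma(\beta^\star,M)$.

Choose $d$ so that $2^{-1/r}ae_n<\epsilon\le ae_n$, where $a\le\kappa$. By (10), $d\to\infty$ and $d=o(n)$. Take $G=\{j_e\}$, and under $f=\epsilon\phi_\omega$ let $Y_i\sim P_{j_e,f(x_i)}$. Let $P_k^\pm$ be the law of the observations in cell $k$ when $\omega_k=\pm1$. By (16) and (10), its $\chi^2$-divergence from the corresponding power of $P_0$ is at most
$$\exp\Big(\frac{2n\epsilon^2}{\kappa dV_{j_e}}\Big)-1\le\exp(Ca^{2+r})-1. \tag{22}$$
For $a$ small, the total variation distance between $P_k^+$ and $P_k^-$ is therefore at most $2^{-20}$.

Write $dP_k^\pm=(1\pm h_k)\,d\bar P_k$, where $\bar P_k$ is the average of the two laws. Then $\int h_k\,d\bar P_k=0$ and $\int h_k^2\,d\bar P_k\le\int|h_k|\,d\bar P_k\le2^{-20}$. The uniform mixture over all sign vectors is $\bigotimes_k\bar P_k$. With respect to it, the uniform mixture over $\mathcal C_d$ has density $\sum_{B\in\mathcal D_d}\prod_{k\in B}h_k$. The terms are orthogonal, so the $\chi^2$-divergence is at most
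$$2^d\,(2^{-20})^{d/10}=2^{-d}.$$
Thus $R_n(ce_n,\{\beta\})\to1$ for some $c>0$ and every $\beta\in\mathcal T$.

If $\mathcal T'$ contains a $\beta$ with $2\beta r>1$, this bound and (11) prove the claim. Otherwise, it follows from (i) and (11).

**Proof of (iii).** We match moments, following Lepski, Nemirovski and Spokoiny (1999). Put $c_1=M/C_\phi$. Let $\mathcal H$ be the set of functions satisfying the Hölder inequality in the definition of $\Sigma(s,M)$, without the bounds on the derivatives. It is the sum of a compact set and a finite-dimensional space, so it is closed in $L_2$. Fix $A>1$ such that $c_1A\phi$ is at a positive distance $\gamma$ from $\mathcal H$.

Let $\nu_0$ be the uniform law on $[-1,1]$. Given an integer $k_0$, let $P$ be the polynomial of degree at most $k_0$ with $\int x^lP\,d\nu_0=A^l$ for $0\le l\le k_0$. With $\pi=1/\sup_{[-1,1]}|P|$, the probability law
$$\nu_1=\pi\delta_A+(1-\pi P)\nu_0$$
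has the same first $k_0$ moments as $\nu_0$.

Take $d=\lceil n^\eta e_n^{-r}\rceil$, where $0<\eta<\varepsilon r$ is small enough that $d\le n$. This is possible by (10). Let $f=c_1d^{-s}\phi_\omega$, where the $\omega_k$ are i.i.d. with law $\nu_0$ or $\nu_1$.

Under $\nu_0$, we have $f\in\mathcal F_0$. Under $\nu_1$, we have $f\in\Sigma(\beta^\star,M)$ for large $n$, since $s>\beta^\star$. By rescaling, each cell with $\omega_k=A$ contributes at least $\gamma^2d^{-2s-1}$ to the squared distance from any element of $\mathcal F_0$. With probability tending to one, the distance is therefore at least $cd^{-s}\ge n^{-\varepsilon}e_n$.

Again take $G=\{j_e\}$ and $Y_i\sim P_{j_e,f(x_i)}$, which is allowed because $\|f\|_\infty=o(e_n)$. The law of the set $\{i:Y_i\ne0\}$ does not depend on $f$. Given this set, the signs are independent, with probabilities affine in the corresponding $\omega_k$. The two mixtures thus coincide on the event that no cell contains more than $k_0$ nonzero observations. The complement has probability at most
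$$d\Big(\frac{2n}{d\,\Psi_{j_e}}\Big)^{k_0+1}\le n\,(Cn^{-\eta})^{k_0+1},$$
which tends to zero if $k_0>1/\eta$. ∎

### 6.3. Proof of Theorem 3

*Upper bound.* We transform the data into bounded observations and absorb the unknown error law into the null hypothesis.

We have $\mathbb E|\xi_1|\le q_0=p_0/(p_0-1)$. Put $\lambda=1/(4M+4q_0)$. The characteristic function of $\xi_1$ at $\lambda$ is within $1/4$ of $1$. Its modulus $\gamma$ and argument $\theta$ therefore satisfy $3/4\le\gamma\le1$ and $|\theta|\le1/2$. The variables $\sin(\lambda Y_i)$ follow model (1), with error variances at most $1$ and regression function
$$F=\gamma\sin(\lambda f+\theta).$$
If $f\in\Sigma(\beta,M)$, then $F\in\Sigma(\beta,M_1)$, where $M_1$ does not depend on $\beta\in\mathcal T$.

Let $\bar f=n^{-1}\sum_if(x_i)$. Estimate $\vartheta=(\bar f,\gamma^2)$ by
$$\hat\vartheta=\Big(\frac1n\sum_iY_i^{(j_z)},\ \frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}\cos\lambda(Y_{2i}-Y_{2i-1})\Big).$$
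Each cosine has mean $\gamma^2\cos\lambda(f(x_{2i})-f(x_{2i-1}))$, which equals $\gamma^2+O(n^{-1/2})$ because $\beta>1/4$. Also, $1/n\le V_{j_z}/n\le z_n^2$. With (12), this gives $\mathbb E|\hat\vartheta-\vartheta|^2\le Cz_n^2$.

Choose $h=A_2z_n$ so that $\mathbb P(|\hat\vartheta-\vartheta|_\infty>h/2)\le\alpha/4$. For $y\in h\mathbb Z^2$, let $\mathcal G_y$ consist of the functions $\gamma'\sin(\lambda f_0+\theta')$ such that
$$f_0\in\mathcal F_0,\quad \tfrac34\le\gamma'\le1,\quad|\theta'|\le\tfrac12,\quad|(\bar f_0,\gamma'^2)-y|_\infty\le h.$$
These classes lie in $\Sigma(\beta^\star,M_1)$. They satisfy (A1) with exponent $r$ and a common constant, since only two bounded parameters have been added.

Round $\hat\vartheta$ to the nearest $\hat y\in h\mathbb Z^2$. Reject if $\mathcal G_{\hat y}$ is empty. Otherwise, apply the test of Theorem 1 to the variables $\sin(\lambda Y_i)$, with moment function $t^2$, null class $\mathcal G_{\hat y}$ and total error $\alpha/18$. Its rate is of order $\bar v_n(\beta)+n^{-1/(2+r)}$.

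With probability at least $1-\alpha/4$, the point $\hat y$ is one of the at most nine lattice points $y$ with $|y-\vartheta|_\infty\le h$. Fix such a $y$. Under $H_0$, we have $F\in\mathcal G_y$. Under $H_1$, let $F_0=\gamma'\sin(\lambda f_0+\theta')\in\mathcal G_y$. All arguments of the sine lie in $[-3/4,3/4]$, so
$$\|F-F_0\|_2\ge\tfrac12\|\lambda(f-f_0)+\theta-\theta'\|_2-2h\ge\frac\lambda2\Big(\|f-f_0\|_2-\Big|\int(f-f_0)\Big|\Big)-2h.$$
Here $|\int(f-f_0)|\le2h+2Mn^{-(\beta\wedge1)}$. If $f$ is separated from $\mathcal F_0$ by a large multiple of (8), then $F$ is separated from $\mathcal G_y$ as Theorem 1 requires. A union bound over the nine points gives total error at most $\alpha+o(1)$.

*Lower bound.* The law $N(0,1/4)$ satisfies the condition of $\mathcal M$ for every $\Psi$, because $\Psi(y)\le y+y^2$. Repeat the proofs of Theorem 2(i) and (ii) with these errors, using the sequences $b_j,V_j,K_j$ of the moment function $t^2$. The last expression in (17) now equals $1+\chi^2$, with $\gamma_{jj'}=4\le2/\kappa$. Bound (22) also holds, since $4\le1/\kappa$. No other property of the errors was used. Hence $\rho_n(\beta)=\bar v_n(\beta)+n^{-1/(2+r)}$ is a lower rate for $\mathcal F_0^\star$.

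Return to the given $\Psi$. All functions in $\mathcal F_0^\star$ have integral zero, so the constant $az_n$ is at distance $az_n$ from this class. Take $G=\{j_z\}$ and $a\le\kappa$, and compare i.i.d. samples from $P_0$ and $P_{j_z,az_n}$. By (16) and $n\le4\Psi_{j_z}$, their $\chi^2$-divergence is at most $\exp(4a^2/\kappa)-1$. Thus $R_n(az_n,\{\beta\})\ge1-Ca$ for every $\beta$.

Finally, let $\beta_0$ be the midpoint of $\mathcal T'$. For those $n$ with $z_n\le\rho_n(\beta_0)$, the rate (8) is at most $2\rho_n$ on the left half of $\mathcal T'$, and the Gaussian bound applies. For the other $n$, it is at most $2z_n$ at $\beta_0$, and the last bound applies. ∎

### 6.4. Proof of Proposition 1

By (11), $e_n\le Cv_n^0(\beta)$ on $\mathcal T$.

Suppose first that $\beta$ is known. Use the test (7) with $\ell_j=1$ and a single minimizing index. The proof of Theorem 1 is unchanged, except that Lemma 3 now follows from (23) below without any summation. This gives the upper bound $v_n^0(\beta)$.

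For the lower bound, use Step 1 of Section 6.2 with $J=\{j_0\}$, where $j_0$ is defined in Step 3. Then $v_n^0(\beta)\le2b_{j_0}$ and $d_{j_0}\asymp b_{j_0}^{-1/\beta}$. As in Step 2, $d_{j_0}=o(n)$ and the perturbed functions belong to $\Sigma(\beta,M)$. In (20), the entropy term can be replaced by $Hh^{-r}=o(d_{j_0})$. The lower bound follows from (18).

If $(K_j)$ is bounded, then $v_n\asymp v_n^0$, and Theorems 1 and 2(i) show that $v_n^0$ is an adaptive minimax rate.

If $(K_j)$ is unbounded, take a sequence of indices $j^*$ with $K_{j^*}\to\infty$. Fix $\beta$ interior to $\mathcal T$, and put $n=\lceil\Psi_{j^*}b_{j^*}^{-1/(2\beta)}\rceil$. Along this sequence, (19) holds and $\ell\to\infty$. For every fixed integer $k\ge1$ and all $j\in J$,
$$v_n^0(\beta_j)\le b_{j+k}+(\Psi_{j+k}/n)^{2\beta_j}\le b_j\big(2^{k(1-p_0)}+(16^k/\ell)^{\beta_j}\big).$$
Hence $v_n^0(\beta_j)=o(b_j)$ uniformly on $J$. By (21), $R_n(Av_n^0,\mathcal T)\to1$ along the sequence, for every $A$. So $v_n^0$ is not an upper rate.

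It remains to identify condition (9). With $V(t)=t^2/\Psi(t)$, it reads $V(\lambda t)\ge2V(t)$. If $K_j\le K$ for all $j$, with $K$ an integer, then $V_{j+K}>2V_j$, and (9) holds with $\lambda=2^{K+1}$. Conversely, (9) gives $V_{j+k}\ge4V_j$ whenever $2^k\ge\lambda^2$, so that $K_j\le k$. ∎

## Appendix

**Proof of Lemma 1.** Choosing $j$ with $2^j\asymp n^{1/4}$ in (5) shows that $v_n(\beta)\le n^{-c}$. For $j=j(\beta)$, it follows that $2^{-j}\le b_j\le n^{-c}$ and $m_j\ge n^{c/\beta^\star}$. The latter bound gives $2^j\le\Psi_j\le n$.

Since $K_{j+1}\le K_j+1$, we have $\ell_{j+1}\le2\ell_j$, and so $m_{j+1}\ge m_j/32$. Comparing $j$ with $j+1$ in (5) yields
$$(1-2^{1-p_0})b_j\le m_{j+1}^{-\beta}\le Cm_j^{-\beta}.$$
On the other hand, $b_j^2\ge1/\Psi_j\ge\sqrt{m_j}/n$. Hence $m_j^{2\beta+1/2}\le Cn$. ∎

**Proof of Lemma 2.** Choose $g\in\mathcal N$ with $\|f-g\|_2\le e_n$. Put $u_i=\mathbb EY_i^{(j_e)}-g(x_i)$. By (12) and (13), $\sum_{i\in E}u_i^2\le C_1^2n\delta_n^2$.

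For $h\in\mathcal N$, put $d_i=(h-g)(x_i)$. By (12), the second moment of $Y_i^{(j_e)}-(g+h)(x_i)/2$ is at most $1/(8\lambda_n)$. Since $e^{\chi(y)}\le1+y+y^2$ for all real $y$,
$$\log\mathbb Ee^{S(g,h)}\le\lambda_n\sum_{i\in E}\Big(d_iu_i-\frac{d_i^2}2+\frac{d_i^2}8\Big)\le\lambda_n\sum_{i\in E}\Big(2u_i^2-\frac{d_i^2}4\Big).$$
Suppose that $|h-g|_E\ge C_2\delta_n$ with $C_2\ge4C_1$. By (10), the right side is then at most
$$-\lambda_nnC_2^2\delta_n^2/8\le-cC_2^2\,n/\Psi_{j_e}\le-cC_2^2e_n^{-r}.$$
Markov's inequality and (A1) give
$$\mathbb P_f(D(g)\ge C_2\delta_n)\le\exp\{(H-cC_2^2)e_n^{-r}\},$$
which tends to zero for $C_2$ large. Since $S$ is antisymmetric, $|\hat f_0-g|_E\le\max(D(g),D(\hat f_0))=D(g)$. The lemma follows from (13). ∎

**Proof of Lemma 3.** We first prove a deviation bound proportional to the share of the moment spent at level $j$. We then sum over the levels.

*(a) One level.* Fix $j\in\mathcal J$. Put $\eta_i=2^{-j-1}\zeta_{ij}$ and $u=N_j/\Psi_j$. The $\eta_i$ are independent and centred, with $|\eta_i|\le1$ and $\mathbb E\eta_i^2\le w_{ij}/\Psi_j$. By (5) and Lemma 1,
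$$\ell_j/8\le\bar m_ju^2\le\ell_j,\qquad u\le1/2,\qquad\bar m_ju^4\le n^{-c}.$$
Let $X_k=(\sum_{I_k}\eta_i)^2-\sum_{I_k}\eta_i^2$. These variables are independent and centred, and
$$|Q_j|=\frac{4b_j^2}{\bar m_ju^2}\Big|\sum_kX_k\Big|\le\frac{32\,b_j^2}{\ell_j}\Big|\sum_kX_k\Big|.$$

Take $\theta=\log(1/u)$. For $|y|\le1$, we have $e^{\theta y}\le1+\theta y+e^\theta y^2$ and $e^{\theta y^2}\le1+e^\theta y^2$. Hence $\exp(\pm\theta\sum_{I_k}\eta_i)$ and $\exp(\theta\sum_{I_k}\eta_i^2)$ all have mean at most $e$. It follows that
$$\mathbb P(|X_k|>x^2)\le3e\,u^x,\qquad x\ge1.$$
Put $X_k'=X_k\mathbb 1\{|X_k|\le16\}$. Then $X_k=X_k'$ for all $k$, except on an event of probability at most $Cn^{-c}$. Summing the same tail bound gives $\sum_k|\mathbb EX_k'|\le C\bar m_ju^4\le1$.

Let $\bar w_j\le1$ be the mean of $w_{ij}$ over all the blocks. Then
$$\sum_k\operatorname{Var}X_k'\le\sum_k\mathbb EX_k^2\le2\sum_k\Big(\sum_{i\in I_k}\frac{w_{ij}}{\Psi_j}\Big)^2\le2\ell_j\bar w_j.$$
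The summands of $X=\sum_k(X_k'-\mathbb EX_k')$ are bounded by $32$ in absolute value. Using $e^y\le1+y+y^2$ on $[-1,1]$, and then convexity, we get
$$\mathbb E\cosh(X/32)-1\le e^{\ell_j\bar w_j}-1\le\bar w_je^{\ell_j}.$$
Subtracting $1$ here is what retains the factor $\bar w_j$. Since $\cosh y-1\ge e^y/4$ for $y\ge2$, Markov's inequality gives, for $x\ge96$,
$$\mathbb P\big(|Q_j|>32(x+1)b_j^2\big)\le4\bar w_j\,e^{-(x/32-1)\ell_j}+Cn^{-c}. \tag{23}$$
The first term on the right is at most $4e^{1-x/32}\bar w_jK_j^{-2}$.

*(b) Summation.* Since $\#\mathcal J\le\log_2n$ and $\bar w_j\le3n^{-1}\sum_iw_{ij}$, it suffices to show that
$$\sum_{j\ge0}w_{ij}K_j^{-2}\le6\qquad\text{for every }i. \tag{24}$$
In $\mathcal W$, this follows from $w_{ij}\le1$ and $K_j=j+1$. In $\mathcal M$, it follows by taking expectations in the inequality
$$\sum_{j\ge0}K_j^{-2}\,\Psi_j\min(4^{-j}y^2,1)\le6\Psi(y),\qquad y\ge0. \tag{25}$$

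To prove (25), let $y>0$. By (3), the terms with $2^j\le y$ sum to at most $2\Psi(y)$. The remaining indices have $V_j\ge V(y)=y^2/\Psi(y)$. Divide them into the groups
$$\{j:\ 2^j>y,\ \ 2^kV(y)\le V_j<2^{k+1}V(y)\},\qquad k\ge0.$$
By (4), the $l$-th member of a group has $K_j\ge l$. In group $k$, its term is therefore at most $l^{-2}2^{-k}\Psi(y)$. Summing over $l$ and $k$ gives at most $4\Psi(y)$. This proves (25), and the lemma follows by taking $x$ large in (23). ∎

**Proof of Lemma 4.** Inequalities of this type go back to Ingster (1993). Put $R=\lceil\beta^\star\rceil$. For a probability measure $\nu$ on $[0,1]$, consider the map
$$P\mapsto\tilde P=\int P(\cdot+t)\,d\nu(t)$$
on polynomials of degree less than $R$. In the monomial basis it is triangular, with unit diagonal and bounded entries. Its inverse is thus bounded uniformly in $\nu$, and
$$\sup_{[0,R+1]}|P|\le C\max_{l=0,\dots,R-1}|\tilde P(l)|. \tag{26}$$

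Let $h=2N_j/n\asymp1/m_j$. The design points of $I_k$ lie in $[(k-1)h,kh]$, and successive blocks are translates by $h$. The intervals
$$B_k=[(k-1)h,(k+R)h]\cap[0,1],\qquad 1\le k\le\bar m_j-R+1,$$
cover $[0,1]$. On $B_k$, the function $g$ is within $Ch^\beta$ of a Taylor polynomial of degree less than $R$. Apply (26) to this polynomial after rescaling, with $\nu$ uniform on the rescaled points of a block. We obtain
$$\sup_{B_k}g^2\le C\Big(\sum_{l=0}^{R-1}\bar g_{k+l}^2+h^{2\beta}\Big).$$
Multiply by the length of $B_k$ and sum over $k$. ∎

**Proof of Lemma 5.** The law of $|W|$ does not depend on $u$. We have $|\xi|\le\kappa$ when $W=0$, and $|\xi|\le2|W|$ otherwise. Also, $\Psi(\kappa)\le\kappa$. If $G$ is a singleton, it follows that $\mathbb E\Psi(|\xi|)\le\kappa+4\kappa\le1$.

In the second case, (2) gives, for every $t>0$,
$$\Psi(t)\,\mathbb E\min(\xi^2/t^2,1)\le\kappa+4\kappa\Big(\sum_{l\in G,\ 2^l\le t}\frac{V_l}{V(t)}+\sum_{l\in G,\ 2^l>t}\frac{\Psi(t)}{\Psi_l}\Big).$$
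The first sum is at most $3$ by the assumption on $G$. The second is at most $2$ by (3). The total is at most $21\kappa=1$. ∎
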